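# Optimal Partially-Observed Change Detection and Isolation When Overlapping Failure Modes Alternate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitored system often has more sensors than can be read at once, and a disturbed system need not stay in one failure mode. This work studies change detection and isolation when $q$ of $p$ sensors are read per step and the data switch among overlapping failure modes. With false alarms and false isolations limited to rate $1/\gamma$, we prove that the optimal worst-case delay is asymptotic to $(\log\gamma)/V$, where $V$ is the value of a deterministic allocation game. To name all active modes, one Shiryaev–Roberts procedure is optimal for every active set and every frequency profile at once. To name one of $s$ active modes, switching can increase the delay by a factor approaching $s$ over the worst i.i.d. mixture, and by no more. If the switching does not react to the monitoring, this loss remains for high-probability deadlines, but the loss in mean delay is at most a factor of six. Finally, for Gaussian mean shifts, $q$ sensors per step can always isolate $2^q-1$ recurring modes, and this number is sharp.

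## 1 Introduction

Modern production systems carry many more sensors than can be read in each cycle. Engineers often know the ways in which such a system fails, and this knowledge can guide both the choice of sensors and the diagnosis. Zhao, Hu, Mei and Yan (2022) built their MTSSRP method on this idea. It keeps one Shiryaev–Roberts (SR) statistic per failure mode, directs the sensors toward the largest statistics, and reports the modes that rank first.

Two examples show why several modes may take turns after a change. In a forging line, parts with different upstream defects can reach the press in an irregular order. In laser powder bed fusion, neighboring hot-spots can light up one after another as the laser moves. In both cases the modes share sensors, and their frequencies are unknown and may drift.

Zhao et al. raise this problem in their Corollary 6, which treats alternating modes whose distributions have disjoint supports. They point out that with overlapping modes the ranking can select a mode that never occurred. This leaves open when alternating modes can be isolated, and how quickly. There are three challenges: 1) a mixture of active modes can resemble an inactive one; 2) the modes compete for sensors while their frequencies move; 3) several reports can be correct, and a mode may fade just before it is confirmed.

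We determine both when isolation is possible and its optimal delay to first order. The results are as follows.

1. **Optimal delay.** For any required report and any convex set of admissible mode frequencies, the optimal delay is $(1+o(1))(\log\gamma)/V$, where $V$ is the value of a repeated allocation game (Theorem 5). If $V=0$, the delay is at least of order $\gamma$ (Proposition 2).
2. **Naming all active modes.** One procedure is optimal without knowing the active set, its size or the frequencies (Theorem 6). It gives the most weight to the *smallest* statistics.
3. **Naming one active mode.** Here i.i.d. data need not be least favorable, and $V$ is the rate of the best nonadaptive allocation. If the modes do not react to the monitoring, a random commitment brings the mean delay within a factor of six of the i.i.d. bound, for any number of modes (Theorem 7).
4. **Sensor budget.** For Gaussian mean shifts, $\lfloor\log_2 s\rfloor+1$ sensors per step suffice for $s$ recurring modes, and can be necessary (Proposition 8).

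Section 2 reviews earlier work. Section 3 presents the method and its properties. Section 4 gives two examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Literature Review

We group the related work into four categories.

The first category is detection under sampling control. Liu, Mei and Shi (2015), Zhang and Mei (2020) and Gopalan et al. (2021) proposed adaptive sampling rules. Xu, Mei and Moustakides (2021) proved second-order optimality for one affected stream. Veeravalli, Fellouris and Moustakides (2023) proved first-order optimality for finitely many alternatives; see also Huang et al. (2026) and the survey of Halme and Koivunen (2026). These optimality results concern detection of a post-change distribution that stays fixed.

The second category is detection and isolation, introduced by Nikiforov (1995). Warner and Fellouris (2022, 2023) studied the control of false isolation at late change points. In these works all sensors are read and a single mode occurs.

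The third category allows the distribution to vary. Rovatsos, Moustakides and Veeravalli (2020) detect a moving anomaly from complete observations. Brandão et al. (2020) and Modak et al. (2025) test between two adversarially varying sources. The closest result is that of Modak et al. (2023), who found the error exponent for testing between two arbitrarily varying channels with randomized inputs. Our rate for a single flag has the form of their exponent. The new issue here is that several tests share the sensors and several answers can be correct. Degenne and Koolen (2019) treated multiple correct answers for i.i.d. data. Related recent work includes selection against an adaptive opponent (Lyu and Xu, 2026) and links between approachability and betting (J. Zhao, 2026). We know of no earlier optimal delay for isolating switching modes under sampling control.

The fourth category supplies our tools. The likelihood ratios are reverse information projections (Li, 1999; Grünwald et al., 2024), accumulated as in the e-detectors of Shin et al. (2024). Degenne, Koolen and Ménard (2019) used online learning to solve the design problem of Chernoff (1959). Our learner combines online gradient ascent (Zinkevich, 2003) with barycentric spanners (Awerbuch and Kleinberg, 2008). The game is related to approachability (Blackwell, 1956; Vieille, 1992), and we track it by extremal aiming (Krasovskii and Subbotin, 1988). The converse extends the change of measure of Lai (1998). Random commitment is inspired by Awerbuch et al. (1996). For mean shifts, the counting bound in Proposition 8 is the neighborliness theorem of Kahle (2010).

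## 3 Proposed Methodology

Section 3.1 formulates the problem and Section 3.2 introduces the game. Section 3.3 describes the algorithm, and Section 3.4 states its properties. Section 3.5 discusses the choice of $q$.

### 3.1 Problem Formulation and Background

Let $f_0$ be the in-control distribution of $p$ sensors, and let $f_1,\dots,f_K$ be known failure modes. The sensors may be dependent. Put $d=K+1$. For a set $C$ of $q$ sensors, let $f_k^C$ be the marginal density. We assume these densities are positive and that, for some $M\ge1$,

$$\int \Xi_C^2\,f_l^C\le M^2\quad\text{for all }l,C,\qquad\text{where }\ \Xi_C=\max_{i,j}\log\frac{f_i^C}{f_j^C}.\tag{1}$$

Every finite family of nondegenerate Gaussian distributions satisfies (1).

At time $t$ the system is in a hidden mode $k_t\in\{0,\dots,K\}$, with $k_t=0$ up to an unknown change time $\nu\ge0$. Using its past observations and randomization, the procedure selects a set $C_t$ of $q$ sensors. It then observes a fresh draw $y_t\sim f_{k_t}^{C_t}$.

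Let $\mathcal G_t$ be the entire history through time $t$, including the modes. The mode $k_t$ may depend on $\mathcal G_{t-1}$. Given $\mathcal G_{t-1}$, it is independent of the procedure's choices at time $t$. A mode process is *exogenous* if it is drawn in advance, independently of the randomization and the sensor noise. A *schedule* is a deterministic mode sequence.

**Error constraint.** The procedure raises flags at stopping times $T_0,\dots,T_K\in\{1,2,\dots,\infty\}$. Flag $0$ says that a failure has occurred. Flag $k\ge1$ says that mode $k$ has occurred. Let $\Delta$ be the probability simplex on $\{0,\dots,K\}$, with vertices $\delta_l$ and faces $\Delta(\mathcal K)$. The mixtures under which the flags are false are

$$H_0=\{\delta_0\},\qquad H_k=\{\mu\in\Delta:\mu_k=0\}\quad(k\ge1).$$

A procedure is *$\gamma$-valid* if, for every $k$ and every schedule with all $\delta_{k_u}\in H_k$,

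$$\mathbb P(T_k=t)\le1/\gamma\quad\text{for all }t.\tag{2}$$

It follows that $\mathbb P(T_k\le n)\le n/\gamma$ and $\mathbb ET_k\ge\gamma/2$. Thus (2) controls false alarms, and it controls false isolation whatever the other modes do.

**Scenarios.** A scenario is a pair $(\Lambda,\mathcal R)$. The nonempty compact convex set $\Lambda\subset\Delta$ contains the admissible mode frequencies. For $\ell\ge0$, let $\mathcal M(\Lambda,\ell)$ be the class of mode processes with

$$\operatorname{dist}\Big(\mathbb E\Big[\sum_{u=t+1}^{t+n}\delta_{k_u}\,\Big|\,\mathcal G_t\Big],\ n\Lambda\Big)\le\ell\qquad(t\ge\nu,\ n\ge1),\tag{3}$$

where dist is the $\|\cdot\|_1$ distance. The class $\mathcal M(\Delta(\mathcal K),0)$ allows arbitrary switching within $\mathcal K$. A periodic schedule or an irreducible Markov chain with frequencies $\lambda$ belongs to $\mathcal M(\{\lambda\},\ell)$ for some $\ell$.

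The family $\mathcal R$ lists the acceptable reports, each a nonempty set of flags. The report is complete at time

$$T_{\mathcal R}=\min_{S\in\mathcal R}\max_{k\in S}T_k.$$

For a set $\mathcal K$ of active failure modes, the main cases are:

- *detection*, $\mathcal R=\{\{0\}\}$;
- *full isolation*, $\mathcal R=\{\mathcal K\}$;
- *first isolation*, $\mathcal R=\{\{k\}:k\in\mathcal K\}$.

Following Lorden (1971), the delay is

$$D(\Lambda,\mathcal R,\ell)=\sup_{\nu}\ \sup_{\mathcal M(\Lambda,\ell)}\ \operatorname{ess\,sup}\ \mathbb E[(T_{\mathcal R}-\nu)^+\mid\mathcal G_\nu].$$

All limits are as $\gamma\to\infty$, with the model, the scenarios and $\ell$ fixed. The norm $\|\cdot\|$ is Euclidean.

### 3.2 Evidence Rates and the Allocation Game

Write $f_\lambda^C=\sum_l\lambda_lf_l^C$. An *allocation* $w$ is a probability distribution on the sensor sets. The evidence rate for flag $k$ is

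$$g_k(w,\lambda)=\min_{\mu\in H_k}\sum_Cw_C\,\mathrm{KL}(f_\lambda^C\,\|\,f_\mu^C).\tag{4}$$

Put $g=(g_0,\dots,g_K)$. We call $\theta=(w,\lambda)$ a *design*. For each design, fix minimizers $\mu^k$ in (4) and set

$$e_k^\theta(C,y)=\frac{f_\lambda^C(y)}{f_{\mu^k}^C(y)},\qquad a_{kl}(\theta)=\sum_Cw_C\int f_l^C\log e_k^\theta(C,\cdot).$$

**Proposition 1.** *Each $g_k$ takes values in $[0,M]$ and is continuous, concave in $w$ and convex in $\lambda$. Moreover $|a_{kl}(\theta)|\le M$, $\sum_l\lambda_la_{kl}(\theta)=g_k(w,\lambda)$, and*

$$\sum_Cw_C\int f_l^C\,e_k^\theta(C,\cdot)\le1\qquad\text{whenever }\delta_l\in H_k.\tag{5}$$

Fix a scenario and let $\psi(z)=\max_{S\in\mathcal R}\min_{k\in S}z_k$ for $z\in\mathbb R^d$. In each round of the game, nature announces $\lambda\in\Lambda$, the planner answers with $w$, and the evidence grows by $g(w,\lambda)$. The final payoff is $\psi$. The values are

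$$u_0=\psi,\qquad u_{n+1}(z)=\min_{\lambda\in\Lambda}\max_wu_n\big(z+g(w,\lambda)\big),\qquad V=\inf_{n\ge1}\frac{u_n(0)}n.\tag{6}$$

By induction, each $u_n$ is nondecreasing and 1-Lipschitz in $\|\cdot\|_\infty$, so the minima and maxima are attained. We compare $V$ with

$$\underline V=\max_w\min_{\lambda\in\Lambda}\psi(g(w,\lambda)),\qquad \overline V=\min_{\lambda\in\Lambda}\max_w\psi(g(w,\lambda)).$$

Here $\underline V$ is the rate of the best fixed allocation. The value $\overline V=u_1(0)$ is the Chernoff-type rate of the worst i.i.d. mixture.

Two mixtures are *indistinguishable* if their marginals agree on every set of $q$ sensors. Flag $k$ is *essential* at $\lambda$ if no member of $H_k$ is indistinguishable from $\lambda$.

**Proposition 2.** *We always have $\underline V\le V\le\overline V$. In addition:*

*(a) If $\mathcal R$ has one member, then $V=\overline V$.*

*(b) For first isolation, $V=\underline V\ge\overline V/|\mathcal K|$.*

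*(c) $V>0$ if and only if, at every $\lambda\in\Lambda$, some $S\in\mathcal R$ consists of essential flags. If $V=0$, every $\gamma$-valid procedure has $D(\Lambda,\mathcal R,0)\ge\gamma/(2d)$.*

Zhao et al. (2022) mention the obstruction $f_3=(f_1+f_2)/2$. Part (c) shows that coincidences between mixtures, seen through $q$ sensors, are the only obstruction.

### 3.3 Proposed Algorithm

Time is divided into blocks of length $L$, where

$$L=\big\lceil(\log\gamma)^{3/8}\big\rceil^2,\qquad b=\log(1+L\gamma),\qquad\beta=b/L,\qquad\beta'=\beta+\beta^{4/5}.$$

Thus $b\sim\log\gamma$ and $L\sim\beta^3$. We take $\gamma$ large enough that $L\ge d^3$. The algorithm has three steps:

1. **Planning:** at the start of each block, assign a weight to each flag.
2. **Sampling:** within the block, learn a design that maximizes the weighted evidence.
3. **Update and decision:** after each observation, update the statistics and raise any flag that reaches the threshold.

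We describe them in reverse order. Ties are broken lexicographically.

#### 3.3.1 Monitoring Statistics Update and Decision

At an ordinary step the procedure draws a design $\theta=(w,\lambda)$, draws $C_t\sim w$, and sets $e_{k,t}=e_k^\theta(C_t,y_t)$. At a probing step, defined below, it sets $e_{k,t}=1$. Starting from $R_{k,0}=0$, let

$$R_{k,t}=(1-1/L)(R_{k,t-1}+1)\,e_{k,t},\qquad T_k=\inf\{t:R_{k,t}\ge L\gamma\}.\tag{7}$$

This is a discounted SR recursion. MTSSRP compares $f_k$ with $f_0$. In (7), the denominator for a mode $k$ is the best explanation of the design mixture that avoids that mode.

Put $z_{k,t}=\log(1+R_{k,t})\ge0$. Flag $k$ has been raised once $z_{k,t}\ge b$.

#### 3.3.2 Optimization Within a Block

Fix a finite set $\Theta$ of designs such that every matrix $(a_{kl}(\theta))$ is entrywise within $M/L$ of the matrix of a member of $\Theta$. Such a set exists because the matrices are bounded.

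We also fix $d$ *probes* $(C^i,h_i)$, each a sensor set and a function with $\int h_i^2f_l^{C^i}\le1$ for all $l$. Define $v(\lambda)=(\int h_if_\lambda^{C^i})_{i\le d}$. Appendix C constructs probes with two properties. First, $v(\lambda)=v(\mu)$ exactly when $\lambda$ and $\mu$ are indistinguishable. Second,

$$a_{kl}(\theta)=\langle c_k(\theta),v(\delta_l)\rangle\quad\text{for some }c_k(\theta)\in[-2M,2M]^d.\tag{8}$$

Let $\pi\in[0,\infty)^d$ be the weights for the block. Put $c(\theta)=\sum_k\pi_kc_k(\theta)/\|\pi\|_1$, using equal weights if $\pi=0$. Let $\mathcal X$ be the convex hull of $\{c(\theta):\theta\in\Theta\}$. Start from any point of $\mathcal X$ and repeat the following steps.

- With probability $\rho=dL^{-1/3}$, probe. Choose $i$ uniformly, read $C^i$, and let $\xi_t$ be $(d/\rho)h_i(y_t)$ times the $i$th unit vector.
- Otherwise take an ordinary step and set $\xi_t=0$. Draw $\theta$ from a distribution on $\Theta$ under which $c(\theta)$ has mean $x_t$, the current point.
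- Let $x_{t+1}$ be the projection of $x_t+4ML^{-2/3}\xi_t$ onto $\mathcal X$.

For a given block, let $Z_k=\sum_t\log((1-1/L)e_{k,t})$. Let $\bar\xi$ and $\hat\lambda$ be the block averages of $\xi_t$ and $\delta_{k_t}$. Write $\mathbb E_*$ for expectation given the history at the start of the block.

**Proposition 3.** *For every mode process, the following hold.*

*(a) Over the block, $z$ increases by at least $Z$ in each coordinate, and $\mathbb E_*\|Z\|_\infty^2\le4M^2L^2$.*

*(b) Simultaneously for all designs $(w,\lambda)$,*

$$\frac{\mathbb E_*\langle\pi,Z\rangle}L\ge\langle\pi,g(w,\lambda)\rangle-\|\pi\|_1\Big(M\|\mathbb E_*\hat\lambda-\lambda\|_1+6MdL^{-1/3}\Big).\tag{9}$$

*(c) $\mathbb E_*\|\bar\xi-v(\hat\lambda)\|^2\le dL^{-2/3}$. For a post-change block of a process in $\mathcal M(\Lambda,\ell)$, also $\mathbb E_*\operatorname{dist}(\hat\lambda,\Lambda)^2=O(L^{-1/2})$.*

For a post-change block of a process in $\mathcal M(\Lambda,\ell)$, take $\lambda\in\Lambda$ nearest to $\mathbb E_*\hat\lambda$. The bracket in (9) is then at most

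$$\varepsilon_L=M\ell/L+6MdL^{-1/3}.$$

#### 3.3.3 Planning for Adaptive Sampling

We use three rules for the weights. The first needs no scenario.

**Balanced weights.** Set $\pi_k=(1+R_k)^{-\eta}$, where $\eta=(\log L)/(6b)$. A mode with little evidence receives a large weight. An inactive mode yields no evidence under any design, so its weight does not affect which allocation is best.

The other two rules take a finite list of scenarios with positive values. The list must be *separated*, meaning that the sets $v(\Lambda)$ are pairwise disjoint. A list with one scenario is always separated. At the start of a block, select the scenario whose set $v(\Lambda)$ is nearest to the preceding block's $\bar\xi$. The first block uses any scenario. The quantities below refer to the selected scenario.

**Game weights.** With $\zeta=z/L$ and $n^\circ=\lceil\beta'/V\rceil$, compute

$$U(\zeta)=\min\Big\{n+\frac{\|\zeta'-\zeta\|^2}{2\sqrt\beta}:\ 0\le n\le n^\circ,\ \zeta'\in\mathbb R^d,\ u_n(\zeta')\ge\beta'\Big\}.\tag{10}$$

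For the minimizer, set $\pi=(\zeta'-\zeta)/\sqrt\beta$. These weights point toward a nearby position from which the game can be won soon. They are nonnegative because replacing $\zeta'$ by the coordinatewise maximum of $\zeta'$ and $\zeta$ preserves feasibility.

**Commitment weights.** This rule is for first isolation. Let $G_k(\lambda)=\max_wg_k(w,\lambda)$, which is continuous and convex. By the minimax theorem, there is a probability vector $\sigma$ on $\mathcal K$ with

$$\sum_k\sigma_kG_k(\lambda)\ge\overline V\qquad\text{for all }\lambda\in\Lambda.\tag{11}$$

Work in epochs of $\lceil2\beta/\overline V\rceil$ blocks. Start a new epoch early if the selected scenario changes. In each epoch:

1. Choose a block $m$ uniformly, and use equal weights through that block.
2. Find $\tilde\lambda\in\Lambda$ minimizing $\|v(\tilde\lambda)-\bar\xi\|$ for block $m$.
3. Draw $k$ with probability proportional to $\sigma_kG_k(\tilde\lambda)$, and give it all the weight for the rest of the epoch.

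### 3.4 Properties of the Proposed Algorithm

**Theorem 4 (False Alarm and False Isolation).** *Under any weights and any mode process,*

$$\mathbb P\big(T_k=t,\ \delta_{k_u}\in H_k\text{ for all }u\le t\big)\le1/\gamma.$$

*In particular, the procedure is $\gamma$-valid.*

This guarantee does not require any scenario to be correct. The next theorem is the main result.

**Theorem 5 (Optimal Delay).**

*(a) Use game weights with a separated list. For every scenario in the list and every $\ell$,*

$$D(\Lambda,\mathcal R,\ell)\le(1+o(1))\frac{\log\gamma}V.$$

*For each $c>1/V$, also $\mathbb P(T_{\mathcal R}-\nu>c\log\gamma\mid\mathcal G_\nu)\to0$, uniformly over $\nu$, the history and $\mathcal M(\Lambda,\ell)$.*

*(b) Take any scenario, any $\gamma$-valid procedures, $\nu=0$ and $0<c<1/V$. There are processes in $\mathcal M(\Lambda,0)$ for which*

$$\mathbb P(T_{\mathcal R}\le c\log\gamma)\to0.$$

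*If $c<1/\overline V$, they can be taken i.i.d. For every $c<1/V$, there are also exogenous processes in $\mathcal M(\Lambda,0)$ with $\liminf\mathbb P(T_{\mathcal R}>c\log\gamma)>0$.*

*Consequently, when $V>0$, the infimum of $D(\Lambda,\mathcal R,\ell)$ over $\gamma$-valid procedures is asymptotic to $(\log\gamma)/V$.*

For detection with $\Lambda=\{\delta_k\}$, the value is the known rate $\max_C\mathrm{KL}(f_k^C\|f_0^C)$ of Veeravalli et al. (2023). If $q=p$, there is only one allocation and $V=\overline V$ for every report. Any loss from switching therefore comes from its interaction with the sampling constraint.

For full isolation, no list of scenarios is needed.

**Theorem 6 (Isolation of All Active Modes).** *Use balanced weights. Let $\mathcal K$ be any nonempty set of failure modes, let $\mathcal R=\{\mathcal K\}$, and let $\Lambda\subset\Delta(\mathcal K\cup\{0\})$ satisfy*

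$$\overline V=\min_{\lambda\in\Lambda}\max_w\min_{k\in\mathcal K}g_k(w,\lambda)>0.$$

*Put $\varepsilon=dL^{1/6}\varepsilon_L+M^2L(\log L)/b$, which tends to zero. If $\varepsilon<\overline V$, then for every $\nu$ and every process in $\mathcal M(\Lambda,\ell)$ with values in $\mathcal K\cup\{0\}$,*

$$\mathbb E[(T_{\mathcal R}-\nu)^+\mid\mathcal G_\nu]\le L+\frac b{\overline V-\varepsilon}\Big(1+\frac{6(1+\log d)}{\log L}\Big)=(1+o(1))\frac{\log\gamma}{\overline V}.$$

By Theorem 5(b), this is optimal even among procedures designed for the given $\mathcal K$ and $\Lambda$. Taking $\Lambda=\{\lambda\}$ shows that the same procedure is optimal at every i.i.d. mixture whose modes can be isolated. The bound involves $p$ and $q$ only through $M$ and $\overline V$.

For first isolation, $V$ can be much smaller than $\overline V$, as Section 4.2 shows. Even for exogenous switching, Theorem 5 identifies $(\log\gamma)/V$ as the shortest deadline that can be met with probability tending to one. The mean delay behaves differently.

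**Theorem 7 (First Isolation Under Exogenous Switching).** *Let $D^{\rm ex}$ be the delay $D$ restricted to exogenous processes. For each first-isolation scenario in a separated list, commitment weights give*

$$D^{\rm ex}(\Lambda,\mathcal R,\ell)\le(6+o(1))\frac{\log\gamma}{\overline V}.$$

*Every $\gamma$-valid procedure has $D^{\rm ex}\ge(1-o(1))(\log\gamma)/\overline V$.*

### 3.5 Choice of the Sensor Budget

Suppose $f_0,\dots,f_K$ are distinct nondegenerate Gaussian distributions. Put $\kappa=1$ if every two of them differ in the marginal of some single sensor. This holds for mean shifts with a common covariance, and for diagonal covariances. Otherwise put $\kappa=2$.

**Proposition 8.** *A mixture with fewer than $2^{\lfloor q/\kappa\rfloor}$ components is distinguishable from every other mixture. Conversely, for each $q$ and $\kappa$, there is a Gaussian family with a uniform mixture of $2^{\lfloor q/\kappa\rfloor}$ failure modes at which no failure mode is essential.*

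**Corollary 9.** *Fix $\alpha>0$. For sets of failure modes with $1\le|\mathcal K|<2^{\lfloor q/\kappa\rfloor}$, let*

$$\Lambda_{\mathcal K}=\{\lambda\in\Delta(\mathcal K):\lambda_k\ge\alpha\text{ for all }k\in\mathcal K\}.$$

*The nonempty sets $\Lambda_{\mathcal K}$ form a separated list, and each has positive value for full and for first isolation. Thus Theorems 5–7 apply with the active set unknown.*

For example, ten sensors per step can isolate any 1023 recurring mean-shift modes with delay $O(\log\gamma)$, however they overlap. For a suitable set of 1024 modes, naming even one takes mean time at least $\gamma/(2d)$.

## 4 Analytical Case Studies

### 4.1 The Overlapping Case

Let $p=q=2$ with identity covariance and in-control mean zero. Let the failure means be $(2,0)$, $(0,2)$ and $(1,1)$, and let modes 1 and 2 alternate.

The average observation tends to $(1,1)$. The log-likelihood ratios against $f_0$ therefore have average drifts $0$, $0$ and $1$. By the strong law, the logarithms of the ordinary SR statistics, divided by $t$, have these same limits. Ranking the statistics eventually puts mode 3 first, although it never occurs.

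Since $2<2^q$, balanced weights flag modes 1 and 2 within mean time $O(\log\gamma)$. They flag mode 3 at any given time with probability at most $1/\gamma$.

### 4.2 The Non-overlapping Case

Let $p=K=s$, $q=1$ and $f_0=N(0,I_s)$. Mode $k$ shifts sensor $k$ by $a$. Consider first isolation with $\Lambda=\Delta(\{1,\dots,s\})$. Put $J=a^2/2$ and

$$F(x)=\mathrm{KL}\big(xN(a,1)+(1-x)N(0,1)\,\|\,N(0,1)\big).$$

Every mixture in $H_k$ leaves sensor $k$ in control. Moving the mass $\lambda_k$ to mode $0$ matches all the other sensors. Hence $g_k(w,\lambda)=w_kF(\lambda_k)$.

The function $F$ is nondecreasing. Also $xJ-F(x)$ is the mutual information between an observation and its binary mixture label, so it lies in $[0,\log2]$. Therefore

$$\overline V=F(1/s)\ge J/s-\log2,\qquad V=\underline V\le J\max_w\min_\lambda\max_kw_k\lambda_k=J/s^2.$$

For the last equality, the inner minimum is $1/\sum_kw_k^{-1}$, which is largest for uniform $w$.

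As $a\to\infty$, the ratio $\overline V/V$ tends to $s$, so Proposition 2(b) is sharp. For strong signals and exogenous switching, a mean delay of about $6s(\log\gamma)/J$ is attainable. A deadline met with probability tending to one must still be at least about $s^2(\log\gamma)/J$.

## 5 Conclusion

We have characterized when alternating, overlapping failure modes can be isolated under a sampling constraint, and we have found the optimal first-order delay. Switching costs nothing when all active modes must be named. It can be costly when any one of them will do.

The results have three limitations. The procedures are designed for large $\gamma$, and computing $\Theta$ or $u_n$ can be expensive. Simultaneous optimality for reports other than full isolation is proved only for separated scenarios. For the mean delay of first isolation under exogenous switching, the constant is determined only within a factor of six.

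## Appendix A. Proof of Proposition 1

For any two mixtures, $|\log(f_\lambda^C/f_\mu^C)|\le\Xi_C$. By (1), each divergence in (4) lies in $[0,M]$, and $|a_{kl}|\le M$. The divergences are jointly convex in $(\lambda,\mu)$, and they are continuous by dominated convergence. Minimizing over the compact convex set $H_k$ gives the stated properties of $g_k$. The identity for $\sum_l\lambda_la_{kl}$ follows from the definitions.

For (5), let $Q$ be the law of $(C,y)$ with $C\sim w$ and $y\sim f_\lambda^C$. Put $r=f_l^C/f_{\mu^k}^C$. For $0<\epsilon\le1/2$, the mixture $(1-\epsilon)\mu^k+\epsilon\delta_l$ lies in $H_k$. Minimality of $\mu^k$ gives

$$\mathbb E_Q\big[\epsilon^{-1}\log(1+\epsilon(r-1))\big]\le0.$$

The integrand is at least $-2\log2$ and increases to $r-1$ as $\epsilon\downarrow0$. Monotone convergence gives $\mathbb E_Qr\le1$, which is (5). ∎

## Appendix B. Proof of Proposition 2

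Clearly $V\le u_1(0)=\overline V$. If the planner always uses one allocation $w$, convexity gives

$$\sum_{m=1}^ng(w,\lambda_m)\ge n\,g\Big(w,\frac1n\sum_m\lambda_m\Big)$$

in each coordinate. The average lies in $\Lambda$, so $u_n(0)\ge n\underline V$.

(a) Here $\psi(z+z')\ge\psi(z)+\psi(z')$. Induction in (6) gives $u_n(z)\ge\psi(z)+n\overline V$.

(b) We use the minimax theorem: for a continuous concave-convex function on a product of compact convex sets, the maximum and minimum can be interchanged (Sion, 1958). For every probability vector $\sigma$ on $\mathcal K$, it gives

$$\min_\lambda\max_w\langle\sigma,g(w,\lambda)\rangle=\max_w\min_\lambda\langle\sigma,g(w,\lambda)\rangle\le\underline V.\tag{12}$$

Uniform $\sigma$ gives $\overline V/|\mathcal K|\le\underline V$.

Now restrict vectors to the coordinates in $\mathcal K$. Let $x_m$ be the evidence after $m$ rounds minus $m\underline V\mathbf 1$. Apply (12) with $\sigma$ proportional to the positive part $x_m^+$, or with any $\sigma$ if $x_m^+=0$. Nature can then choose $\lambda$ so that $\langle x_m^+,x_{m+1}-x_m\rangle\le0$ for every reply. Hence

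$$\|x_{m+1}^+\|^2\le\|x_m^++x_{m+1}-x_m\|^2\le\|x_m^+\|^2+dM^2.$$

It follows that $u_n(0)\le n\underline V+M\sqrt{dn}$, and so $V=\underline V$.

(c) Under the uniform allocation, $g_k>0$ exactly when $k$ is essential. If the stated condition holds, continuity and compactness give $\underline V>0$.

Otherwise there is a $\lambda\in\Lambda$ at which every $S\in\mathcal R$ contains an inessential flag. Such flags have zero rate under every allocation, so $\overline V=0$. Let the modes be i.i.d. with law $\lambda$ and $\nu=0$. For an inessential $k$, the observable history has the same law as under i.i.d. modes from some $\mu\in H_k$. Averaging (2) over schedules gives $\mathbb P(T_k\le n)\le n/\gamma$. Thus

$$\mathbb ET_{\mathcal R}\ge\sum_{n\ge0}(1-dn/\gamma)^+\ge\gamma/(2d).\qquad∎$$

## Appendix C. Construction of the Probes and Proof of Proposition 3

**Probes.** Consider all pairs $(C,h)$ with $\int h^2f_l^C\le1$ for every $l$. Their mean vectors $(\int hf_l^C)_l$ lie in $[-1,1]^d$. From these vectors, choose a basis of their span whose absolute determinant, computed in that span, is at least half the supremum. By Cramer's rule, every mean vector is a combination of the basis with coefficients in $[-2,2]$. The corresponding pairs are the probes, repeated if necessary so that there are $d$.

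Each $(C,M^{-1}\log e_k^\theta(C,\cdot))$ is an admissible pair. Averaging over $C\sim w$ gives (8). Indicator functions are also admissible, so $v(\lambda)$ determines all marginals of the mixture on $q$ sensors. Conversely, those marginals determine $v(\lambda)$.

(a) The first claim follows from $1+R_{k,t}\ge(1-1/L)e_{k,t}(1+R_{k,t-1})$. Also $\max_k|\log e_{k,t}|\le\Xi_{C_t}(y_t)$ and $L|\log(1-1/L)|\le2$. Minkowski's inequality bounds the conditional $L^2$ norm of $\|Z\|_\infty$ by $LM+2\le2LM$.

(b) The case $\pi=0$ is trivial, so assume $\|\pi\|_1=1$. Given $\mathcal G_{t-1}$ and $k_t$, the vector $\xi_t$ has mean $v(\delta_{k_t})$ and second moment at most $d^2/\rho=dL^{1/3}$.

Let $\chi=4ML^{-2/3}$. For $x\in\mathcal X$, the projection step gives

$$2\chi\langle x-x_t,\xi_t\rangle\le\|x-x_t\|^2-\|x-x_{t+1}\|^2+\chi^2\|\xi_t\|^2.$$

The squared diameter of $\mathcal X$ is at most $16M^2d$. Summing and taking expectations, for each $\theta\in\Theta$,

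$$\mathbb E_*\sum_t\langle x_t,v(\delta_{k_t})\rangle\ge L\langle c(\theta),v(\mathbb E_*\hat\lambda)\rangle-4MdL^{2/3}.$$

By (8), the conditional mean of $\sum_k\pi_k\log e_{k,t}$ is $(1-\rho)\langle x_t,v(\delta_{k_t})\rangle$, and $|\langle x_t,v(\delta_{k_t})\rangle|\le M$. Probing therefore costs at most $\rho ML=MdL^{2/3}$. The discount costs at most $2$.

Given $(w,\lambda)$, choose $\theta\in\Theta$ approximating its matrix. Proposition 1 gives

$$\langle c(\theta),v(\mathbb E_*\hat\lambda)\rangle\ge\langle\pi,g(w,\lambda)\rangle-M\|\mathbb E_*\hat\lambda-\lambda\|_1-M/L.$$

Since $M+2\le MdL^{2/3}$, these bounds give (9). It holds for all designs at once because $\Theta$ is finite.

(c) The vectors $\xi_t-v(\delta_{k_t})$ are martingale differences with second moments at most $dL^{1/3}$. This proves the first bound.

For the second, split the block into $\sqrt L$ runs of length $\sqrt L$. Let $N_i$ be the vector of mode counts in run $i$, and let $N_i'$ be its conditional mean at the start of the run. By (3) and convexity, $\operatorname{dist}(\sum_iN_i'/L,\Lambda)\le\ell/\sqrt L$. Since $\|N_i\|^2\le L$, orthogonality gives $\mathbb E_*\|\sum_i(N_i-N_i')/L\|^2\le L^{-1/2}$. ∎

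**Scenario selection.** In a separated list, the compact sets $v(\Lambda)$ are a positive distance apart. By (c) and Markov's inequality, a post-change block leads to the wrong scenario with conditional probability $O(L^{-1/2})=O(\beta^{-3/2})$. A union bound gives the following fact.

> **(S)** From any block boundary $t_0\ge\nu$, with conditional probability $1-o(1)$, the true scenario is used in each of the $O(\beta)$ blocks that follow the first one. The bound is uniform in $t_0$ and the history.

## Appendix D. Proof of Theorem 4

Let $I_t$ indicate that $\delta_{k_u}\in H_k$ for all $u\le t$. Given the past, the design and the sensor set are drawn independently of $k_t$. So (5) gives $\mathbb E[e_{k,t}\mid\mathcal G_{t-1},k_t]\le1$ when $I_t=1$. Therefore

$$\mathbb E[R_{k,t}I_t]\le(1-1/L)\big(\mathbb E[R_{k,t-1}I_{t-1}]+1\big).$$

By induction, $\mathbb E[R_{k,t}I_t]\le L-1$. Markov's inequality at level $L\gamma$ completes the proof. ∎

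## Appendix E. Proof of Theorem 5

### Part (a)

Let $U$ be the function (10) for the true scenario. It is nonnegative. It is nonincreasing because each $u_n$ is nondecreasing. For $\zeta\ge0$ we have $u_{n^\circ}(\zeta)\ge n^\circ V\ge\beta'$, so $U(\zeta)\le n^\circ=O(\beta)$. The minimizer $(n,\zeta')$ thus satisfies

$$\|\zeta'-\zeta\|=O(\beta^{3/4}),\qquad\|\pi\|=O(\beta^{1/4}).\tag{13}$$

**One block.** Call a post-change block *active* if it uses the true scenario and starts with $\psi(z)<b$. For large $\gamma$, an active block has $n\ge1$. Indeed, $n=0$ and (13) would give $\psi(\zeta)\ge\beta'-O(\beta^{3/4})\ge\beta$.

Take $\lambda\in\Lambda$ nearest to $\mathbb E_*\hat\lambda$. By (6), some $w$ satisfies $u_{n-1}(\zeta'+g)\ge\beta'$, where $g=g(w,\lambda)$. The next scaled state $\zeta_{\rm new}$ is at least $\zeta+Z/L$. Using $(n-1,\zeta'+g)$ as a candidate in (10), we get

$$U(\zeta_{\rm new})\le U(\zeta+Z/L)\le U(\zeta)-1+\langle\pi,g-Z/L\rangle+\frac{\|g-Z/L\|^2}{2\sqrt\beta}.$$

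By (9), this gives

$$U(\zeta_{\rm new})\le U(\zeta)-1+X+Y,\tag{14}$$

where

$$X=\frac{\langle\pi,\mathbb E_*Z-Z\rangle}L,\qquad Y=\|\pi\|_1\varepsilon_L+\frac{d\,(M+\|Z\|_\infty/L)^2}{2\sqrt\beta}.$$

We have $\mathbb E_*X=0$. Proposition 3(a), (13) and $\varepsilon_L=O(1/\beta)$ give $\mathbb E_*X^2=O(\beta^{1/2})$ and $\mathbb E_*Y=O(\beta^{-1/2})$.

**Many blocks.** Condition on the history at a block boundary $t_0\ge\nu$. Skip one block and consider the next $N=n^\circ+\lceil\beta^{4/5}\rceil$ blocks. Let $A_m$ indicate that the $m$th is active. This is determined at the start of that block.

If all $N$ blocks are active, summing (14) and using $0\le U\le n^\circ$ gives

$$\sum_{m=1}^NA_m(X_m+Y_m)\ge\beta^{4/5}.$$

The martingale $\sum A_mX_m$ has $L^2$ norm $O(\beta^{3/4})$. The nonnegative sum $\sum A_mY_m$ has mean $O(\beta^{1/2})$. By Markov's inequality, the displayed event has probability $o(1)$.

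Combining this with (S), with conditional probability $1-o(1)$ one of these blocks starts with $\psi(z)\ge b$. In that case $T_{\mathcal R}\le t_0+(N+1)L$. Since $(N+2)L\sim(\log\gamma)/V$, the probability statement follows.

The estimate is uniform in $t_0$ and the history. Applying it to consecutive groups of $N+1$ blocks gives

$$D(\Lambda,\mathcal R,\ell)\le L+\frac{(N+1)L}{1-o(1)}=(1+o(1))\frac{\log\gamma}V.$$

### Part (b)

Choose $n$ and $\epsilon>0$ with

$$c\,(u_n(0)+2n\epsilon)<n.\tag{15}$$

If $c<1/\overline V$, take $n=1$. Let $\tau=\lceil c(\log\gamma)/n\rceil$. Fix a finite set $\mathcal W$ of allocations that is $(\epsilon/M)$-dense in $\|\cdot\|_1$.

**The mode process.** There are $n$ stages of length $\tau$. Start from $x_0=0$. In stage $m$:

1. Let $\lambda_m$ attain the minimum that defines $u_{n-m+1}(x_{m-1})$.
2. Draw the modes independently from $\lambda_m$.
3. Round the empirical distribution of the sensor sets used in the stage to a nearest $w_m\in\mathcal W$, and set $x_m=x_{m-1}+g(w_m,\lambda_m)$.

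After stage $n$, continue to draw from $\lambda_n$. Each conditional law of $k_t$ lies in $\Lambda$, so the process belongs to $\mathcal M(\Lambda,0)$. It is i.i.d. if $n=1$.

By construction, $u_{n-m}(x_m)$ is nonincreasing in $m$. Hence $\psi(x_n)\le u_n(0)$. If $T_{\mathcal R}\le n\tau$, some flag $k$ therefore satisfies both $T_k\le n\tau$ and $x_{n,k}\le u_n(0)$.

**Change of measure.** Fix a path $\omega\in\mathcal W^n$. It determines $\lambda_1,\dots,\lambda_n$ and $x_n$. Fix $k$ with $x_{n,k}\le u_n(0)$, and let

$$B=\{(w_1,\dots,w_n)=\omega,\ T_k\le n\tau\}.$$

Let $\mathbb P^\omega$ be the law under which the modes are independent and follow these fixed distributions $\lambda_m$. Along histories consistent with $\omega$, its transition laws agree with those of the process above. Thus $\mathbb P(B)=\mathbb P^\omega(B)$.

Let $\mu_m\in H_k$ attain $g_k(w_m,\lambda_m)$. Let $\mathbb Q$ use independent modes with law $\mu_m$ in stage $m$. Averaging (2) over schedules gives $\mathbb Q(B)\le n\tau/\gamma$. On the observable history, the log-likelihood ratio of $\mathbb P^\omega$ to $\mathbb Q$ is

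$$\mathcal L=\sum_{m=1}^n\ \sum_{t\text{ in stage }m}\log\frac{f_{\lambda_m}^{C_t}(y_t)}{f_{\mu_m}^{C_t}(y_t)}.$$

Under $\mathbb P^\omega$, the difference between $\mathcal L$ and $\sum_m\sum_t\mathrm{KL}(f_{\lambda_m}^{C_t}\|f_{\mu_m}^{C_t})$ is a martingale sum with variance at most $n\tau M^2$. On $B$, the sum of divergences is at most $\tau(u_n(0)+n\epsilon)$.

Split $B$ according to whether $\mathcal L$ exceeds $\tau(u_n(0)+2n\epsilon)$. Chebyshev's inequality and the change of measure give

$$\mathbb P(B)\le\frac{M^2}{n\tau\epsilon^2}+e^{\tau(u_n(0)+2n\epsilon)}\,\frac{n\tau}\gamma.$$

Both terms tend to zero by (15). The number of pairs $(\omega,k)$ does not depend on $\gamma$, so $\mathbb P(T_{\mathcal R}\le n\tau)\to0$. Note that $n\tau\ge c\log\gamma$.

**Exogenous processes.** For large $\gamma$, some path $\omega$ occurs together with $\{T_{\mathcal R}>n\tau\}$ with probability at least $|\mathcal W|^{-n}/2$. This event has the same probability under $\mathbb P^\omega$, whose mode process is exogenous and belongs to $\mathcal M(\Lambda,0)$. ∎

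## Appendix F. Proof of Theorem 6

Let $S=\mathcal K\cup\{0\}$. Since $\delta_0\in H_k$, we have $g_0\ge g_k$ for all $k$. Hence $\min_{k\in S}g_k=\min_{k\in\mathcal K}g_k$. Define

$$\Phi(z)=-\frac1\eta\log\sum_{k\in S}e^{-\eta z_k}.$$

For $z\ge0$, we have $-(\log d)/\eta\le\Phi(z)\le\min_{k\in S}z_k$.

Consider a post-change block that starts with $\min_{k\in S}z_k<b$. Its weights $\pi_k=e^{-\eta z_k}$ satisfy $\|\pi\|_1\le d$ and $\pi_S:=\sum_{k\in S}\pi_k\ge L^{-1/6}$. Put

$$Y=\sum_{k\in S}\frac{\pi_k}{\pi_S}Z_k-\eta\|Z\|_\infty^2.$$

Hoeffding's lemma for the distribution $(\pi_k/\pi_S)_{k\in S}$ gives $\Phi(z+Z)-\Phi(z)\ge Y$. Since $\Phi$ is nondecreasing, it increases by at least $Y$ over the block. Also $Y\le\|Z\|_\infty-\eta\|Z\|_\infty^2\le1/(4\eta)$.

Modes outside $S$ never occur. For these, (5) and Jensen's inequality give $\mathbb E_*Z_k\le0$. Apply (9) with $\lambda\in\Lambda$ nearest to $\mathbb E_*\hat\lambda$ and with $w$ maximizing $\min_{k\in S}g_k(w,\lambda)$. Since $g\ge0$,

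$$\mathbb E_*\sum_{k\in S}\pi_kZ_k\ge\mathbb E_*\langle\pi,Z\rangle\ge L(\pi_S\overline V-d\varepsilon_L).$$

Together with Proposition 3(a), this gives

$$\mathbb E_*Y\ge L\big(\overline V-dL^{1/6}\varepsilon_L-4\eta M^2L\big)\ge L(\overline V-\varepsilon).$$

Start at the first block boundary $t_0\ge\nu$. Let $N$ be the number of blocks until $\min_{k\in S}z_k\ge b$ holds at a boundary. In the sum of the first $N\wedge n$ values of $Y$, bound the last term by $1/(4\eta)$ and the others by the increments of $\Phi$. The last block starts with $\Phi<b$, so

$$\sum_{m=1}^{N\wedge n}Y_m\le b+\frac{1+\log d}\eta.$$

The event $\{m\le N\}$ is determined at the start of block $m$. Taking expectations gives

$$L(\overline V-\varepsilon)\,\mathbb E[N\wedge n\mid\mathcal G_{t_0}]\le b\Big(1+\frac{6(1+\log d)}{\log L}\Big).$$

Let $n\to\infty$ and use $(T_{\mathcal R}-\nu)^+\le L+LN$. ∎

## Appendix G. Proof of Theorem 7

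The lower bound is the i.i.d. case of Theorem 5(b).

For the upper bound, first suppose that the true scenario is supplied to the procedure. Consider a complete post-change epoch of $n=\lceil2\beta/\overline V\rceil$ blocks, given the history at its start. We show that the report is complete by its end with probability at least $1/2-o(1)$.

Let $\lambda_m\in\Lambda$ be nearest to the frequencies $\hat\lambda_m$ of block $m$. By Proposition 3(c), $\sum_m\|\hat\lambda_m-\lambda_m\|_1$ has mean $O(\beta^{1/4})$. So, with probability $1-o(1)$,

$$\sum_{m=1}^n\|\hat\lambda_m-\lambda_m\|_1\le\sqrt\beta.\tag{16}$$

Condition on a mode sequence satisfying (16). By exogeneity, we may treat it as a schedule.

**The commitment.** Let $m$ be the uniformly chosen block. By (16) and the first bound in Proposition 3(c),

$$\|v(\tilde\lambda)-v(\lambda_m)\|\le2\|\bar\xi_m-v(\lambda_m)\|\to0\quad\text{in probability}.$$

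The function $G_k(\lambda)$ depends only on $v(\lambda)$. By compactness it is uniformly continuous as a function on $v(\Lambda)$. Using (11), the law of the selected pair $(m,k)$ is therefore within $o(1)$, in total variation, of a law that gives each pair probability at most

$$\frac{\sigma_kG_k(\lambda_m)}{n\overline V}.$$

Call $(m,k)$ *late* if $\sum_{m'>m}G_k(\lambda_{m'})<\beta'$. For fixed $k$, the late blocks form a final segment of the epoch. The sum of $G_k(\lambda_m)$ over that segment is at most $\beta'+M$. Hence

$$\mathbb P(\text{late})\le\frac{\beta'+M}{n\overline V}\sum_k\sigma_k+o(1)=\frac12+o(1).$$

Suppose the pair is not late. Apply (9) in each remaining block $m'$, with a design attaining $G_k(\lambda_{m'})$. By (16), the conditional means of $Z_k/L$ sum to at least $\beta'-O(\sqrt\beta)$. By Proposition 3(a), the centered sum has $L^2$ norm $O(\sqrt\beta)$. Since $\beta'-\beta=\beta^{4/5}$, the epoch ends with $z_k\ge b$ with probability $1-o(1)$. This proves the claim for one epoch.

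**The mean delay.** Return to the actual procedure, and fix $i\ge1$ and a block boundary $t_0\ge\nu$. By (S), with probability $1-o(1)$ it agrees, in the $(i+1)n$ blocks after the first, with the procedure that is supplied the true scenario in those blocks. These blocks contain $i$ complete epochs. Thus, uniformly in the history,

$$\mathbb P\big(T_{\mathcal R}>t_0+((i+1)n+1)L\mid\mathcal G_{t_0}\big)\le2^{-i}+o(1).$$

Iterating the case $i=1$ gives a geometric tail on the time scale $nL$, uniformly for large $\gamma$. We may therefore sum the tail bounds in the limit:

$$D^{\rm ex}\le\Big(2+\sum_{i\ge1}2^{-i}+o(1)\Big)nL=(6+o(1))\frac{\log\gamma}{\overline V}.\qquad∎$$

## Appendix H. Proof of Proposition 8 and Corollary 9

For any sensor set $C$, group the indices $0,\dots,K$ into *$C$-classes* according to their marginal on $C$. Finitely many distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). So if $\lambda$ and $\mu$ are indistinguishable, then $\lambda-\mu$ sums to zero over every $C$-class with $|C|\le q$.

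**Claim.** If $r\ne0$ sums to zero over every $C$-class with $|C|\le\kappa m$, then $r$ has at least $2^m$ positive entries.

For $m=0$, the entries sum to zero, so one of them is positive. For $m\ge1$, choose two nonzero entries of $r$. The corresponding distributions differ on some set $C'$ of at most $\kappa$ sensors. Restrict $r$ to each of their two $C'$-classes.

The intersection of a $C'$-class and a $C$-class is a union of $(C\cup C')$-classes. Both restrictions therefore satisfy the hypothesis for $m-1$. They have disjoint supports, and by induction each has at least $2^{m-1}$ positive entries. This proves the claim.

The positive entries of $\lambda-\mu$ lie in the support of $\lambda$. Taking $m=\lfloor q/\kappa\rfloor$ proves the first assertion.

**Sharpness.** Take $m=\lfloor q/\kappa\rfloor+1$ independent groups of $\kappa$ sensors, with $f_0$ standard normal. Index the failure modes by $x\in\{-1,1\}^m$.

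- If $\kappa=1$, sensor $i$ has law $N(x_i,1)$.
- If $\kappa=2$, pair $i$ has standard normal marginals and correlation $x_i/2$.

Any $q$ sensors miss at least one member of some group $i$, so their joint law does not depend on $x_i$. Flipping $x_i$ exchanges the sets $\{\prod_jx_j=1\}$ and $\{\prod_jx_j=-1\}$. The uniform mixtures on these two sets are therefore indistinguishable. Each has $2^{m-1}$ components, and every failure mode is absent from one of them. Hence no failure mode is essential.

**Corollary 9.** Different sets $\Lambda_{\mathcal K}$ are disjoint, so the first assertion shows that they are separated. It also shows that every $k\in\mathcal K$ is essential at every $\lambda\in\Lambda_{\mathcal K}$. Proposition 2(c) gives $V>0$. ∎
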